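\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\SP}{\mathit{SP}}
\newcommand{\MF}{\mathit{MF}}
\newcommand{\FJ}{\mathit{FJ}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\veps}{\varepsilon}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\QED}{\hfill$\square$\medskip}

\title{Stationary Point Sets:\\ Generically They are Lipschitz Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary point set of a generic parametric optimization problem is known to be a topological manifold wherever the Mangasarian Fromovitz constraint qualification holds. We ask whether it has bi-Lipschitz charts. The charts supplied by G\"unzel's universality theorem do not decide this, since they come from solution mappings of quadratic problems, which need not be Lipschitz.

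We show that the answer is yes, for all numbers of variables, constraints and parameters. The result extends to the boundary: wherever the gradients of the equality constraints are independent, a bi-Lipschitz change of the ambient coordinates turns the closure of the stationary point set into a linear space or a half-space. No rank condition on the inequality constraints and no second order condition is assumed.

Two examples limit what can be improved. Without genericity the result fails even for strictly convex quadratic problems with Slater points. With genericity the set still need not be a Lipschitz graph in any $C^1$ coordinates.
\end{abstract}

\section{Introduction}

For a parameter $y\in\R^p$ let $\mathcal P(y)$ be the problem of minimizing $f(x,y)$ on
\[
M(y)=\{x\in\R^n\mid g_i(x,y)\le0,\ i=1\dots m,\quad h_j(x,y)=0,\ j=1\dots k\}.
\]
The data $(f,g,h)$ are of class $C^\infty$ unless we say otherwise, and $(n,m,k,p)$ is the problem size. Three notions are needed to state our result.

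First, the sets. For $x\in M(y)$ consider the system
\begin{equation}\label{eq:FJ}
\mu_0D_xf+\sum_i\mu_iD_xg_i+\sum_j\lambda_jD_xh_j=0,\qquad \mu_i\ge0,\quad \mu_ig_i=0\quad(i=1\dots m).
\end{equation}
The {\em stationary point set} $\SP\subset\R^{n+p}$ consists of the feasible pairs $(x,y)$ for which (\ref{eq:FJ}) has a solution with $\mu_0=1$. The set $\MF$ consists of those for which it has a nonzero solution with $\mu_0=0$. These are the pairs at which the Mangasarian Fromovitz constraint qualification (MFCQ) fails. Multipliers are not among the coordinates of either set.

Second, openness and density of classes of data refer to the Whitney $C^r$ topologies, cf.\ \cite{JJT}.

Third, subsets of Euclidean space always carry the Euclidean distance. A bijection is {\em bi-Lipschitz} if it and its inverse are Lipschitz. {\em Lipschitz coordinates} at a point of $\R^d$ are given by a bi-Lipschitz mapping from an open neighborhood of that point onto an open subset of $\R^d$, sending the point to $0$.

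\begin{theorem}[Lipschitz manifold with boundary]\label{th:main}
For each problem size there is a $C^\infty$-dense and $C^2$-open class $\mathcal C$ of data with the following property. Let $(f,g,h)\in\mathcal C$, let $(\bar x,\bar y)\in\SP\cup\MF$, and suppose that $D_xh_j(\bar x,\bar y)$, $j=1\dots k$, are linearly independent. Then there are Lipschitz coordinates of $\R^{n+p}$ at $(\bar x,\bar y)$ in which, near the origin,
\begin{itemize}
\item[(i)] $\SP=\R^p\times\{0_n\}$, if MFCQ holds at $(\bar x,\bar y)$;
\item[(ii)] $\overline{\SP}=\R^{p-1}\times[0,\infty)\times\{0_n\}$ and $\MF=\R^{p-1}\times\{0\}\times\{0_n\}$, otherwise.
\end{itemize}
\end{theorem}

The hypothesis on $h$ is part of MFCQ, and it is void for $k=0$. So $\SP\setminus\MF$ is generically a Lipschitz sub-manifold. Without equality constraints, all of $\overline{\SP}$ is a Lipschitz sub-manifold with boundary $\MF$.

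The topological counterparts are known. That $\SP\setminus\MF$ is a topological manifold was shown by Kojima and Hirabayashi \cite{KH} for $p=1$, by Hirabayashi, Shida and Shindoh \cite{HSS} for $p=2$, and by G\"unzel \cite{G95} for all $p$. Its creases are studied in \cite{G96}. Our starting point is G\"unzel's paper \cite{G}. He proves that a generic stationary point set is locally isomorphic, as a stratified set, to that of a strictly convex quadratic problem. He deduces that for $k=0$ the closure is a topological manifold with boundary $\MF$.

The charts in \cite{G} are built from the mapping $y\mapsto(x(y),y)$, where $x(y)$ solves the quadratic problem. This mapping is Lipschitz under a constant rank condition \cite{RD}, but not under MFCQ alone \cite{Rob}. Changes of rank cannot be removed by perturbing the data, see Example \ref{ex:graph}. To our knowledge, it has not been asked whether other charts do better at such points. The literature on Lipschitz and H\"older stability, e.g.\ \cite{GK}, treats a different matter, namely the dependence of $x$ on $y$.

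Nor does the answer follow by reduction to quadratic problems. Their stationary point sets are always topological manifolds under MFCQ, but Example \ref{ex:ridge} shows that they need not be Lipschitz manifolds.

Theorem \ref{th:main} has metric consequences. Near a point as in (i), $\SP$ is the zero set of $n$ Lipschitz functions of $(x,y)$ alone, and the norm of their vector of values is comparable to the distance from $\SP$. In both cases, nearby points of $\overline{\SP}$ are joined within $\overline{\SP}$ by a path of length at most a constant times their distance. Minimizing a Lipschitz upper level function on $\overline{\SP}$ is locally the same as minimizing a Lipschitz function on $\R^p$ or on a half-space.

If the parameters include the canonical perturbations, then neither genericity nor smoothness is needed.

\begin{theorem}[Canonical perturbations]\label{th:canon}
Let $f,g,h$ be differentiable in $x$, and let $g,h,D_xf,D_xg,D_xh$ be locally Lipschitz in $(x,y)$. Let $\Sigma$ be the set of all $(x,y,b,c)$ such that $x$ is a stationary point for
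\[
\mbox{minimize }\ f(x,y)-c^\top x\quad\mbox{s.t.}\quad g_i(x,y)\le b_i,\quad h_j(x,y)=b_{m+j}.
\]
At each point of $\Sigma$ where MFCQ holds there are Lipschitz coordinates in which $\Sigma$ is locally a linear subspace of co-dimension $n$.
\end{theorem}

Both theorems rest on Theorem \ref{th:triv}, which concerns linear complementarity systems with a variable matrix $A$. For fixed $A$ the solutions form a graph over a linear space, but its slope may blow up as $A$ approaches a matrix of lower rank. We show that finitely many directions of projection suffice to keep the slopes bounded, each serving a closed semi-algebraic set of matrices. The resulting charts disagree on the overlaps. We join them by collapsing the space of matrices to a point through finitely many Lipschitz retractions, each of which moves points within only one of these sets.

\section{Preliminaries (from Lipschitz geometry)}\label{sec:pre}

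This section provides two tools. Lemma \ref{lem:pull} will let us replace the jet extension of a generic problem by an affine mapping, and Lemma \ref{lem:glue} will join the charts. Throughout the paper $\kappa$ denotes a positive constant that may change from line to line.

\begin{theorem}[Lipschitz stratifications, Mostowski \cite{Mo}, Parusi\'nski \cite{P88,P94}]\label{th:strat}
Let finitely many compact semi-algebraic subsets of a compact semi-algebraic set $X$ be given. Then $X$ has a finite Whitney regular stratification into analytic manifolds such that each given subset is a union of strata and the following holds for every $j$. Any Lipschitz vector field on the (closed) union of the strata of dimension $\le j$ that is tangent to these strata extends to a Lipschitz vector field on $X$ tangent to all strata.
\end{theorem}

\begin{corollary}\label{cor:strat}
Given finitely many semi-algebraic subsets of $\R^q$, there is a finite Whitney regular stratification $\mathcal Z$ of $\R^q$ such that each of them is a union of strata and the following holds. For $\bar z\in Z\in\mathcal Z$, every vector of $T_{\bar z}Z$ is the value at $\bar z$ of a Lipschitz vector field that is defined near $\bar z$ and tangent to all strata.
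\end{corollary}
\proof
Identify $\R^q$ with the open unit ball by a semi-algebraic diffeomorphism. The open ball and the given sets are Boolean combinations of compact semi-algebraic subsets of the closed ball $X$, so Theorem \ref{th:strat} applies. Extend the given vector to a smooth tangent field on $Z$ with small compact support. Extend it by zero to the other strata of dimension $\le\dim Z$, and then to $X$.
\QED

The next lemma is an instance of the homotopy method of singularity theory.

\begin{lemma}\label{lem:pull}
Let $\bar z\in Z\in\mathcal Z$ be as in Corollary \ref{cor:strat}. Let $F_0,F_1:(\R^d,0)\to(\R^q,\bar z)$ be smooth germs, both transversal to $Z$ at $0$. Then there is a bi-Lipschitz germ $\psi$ of $(\R^d,0)$ onto itself such that $F_0(w)$ and $F_1(\psi(w))$ always lie in the same stratum.
\end{lemma}
\proof
Both differentials at $0$ induce surjections $\R^d\to\R^q/T_{\bar z}Z$. After composing $F_1$ with a linear automorphism of $\R^d$, these surjections agree. Put $F_s:=(1-s)F_0+sF_1$. Choose fields $\eta_1,\dots,\eta_a$ as in Corollary \ref{cor:strat} whose values at $\bar z$ span $T_{\bar z}Z$. For $s\in[0,1]$ and small $w$ the matrix
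\[
R(s,w):=\bigl(DF_s(w),\,-\eta_1(F_s(w)),\dots,-\eta_a(F_s(w))\bigr)
\]
has rank $q$, and it is Lipschitz in $(s,w)$. Hence
\[
(X,c):=-R^\top(RR^\top)^{-1}(F_1-F_0)\in\R^d\times\R^a
\]
is Lipschitz and vanishes for $w=0$. The time one mapping $\psi$ of $\dot w=X(s,w)$ is therefore a bi-Lipschitz germ.

Along a trajectory $w(s)$, the curve $z(s):=F_s(w(s))$ solves $\dot z=\sum_jc_j(s,w(s))\,\eta_j(z)$. This equation has unique solutions. Through each point it also has a local solution within the stratum of that point. So $z(s)$ stays in one stratum.
\QED

\begin{theorem}[Valette {\cite[Proposition 3.13]{V}}, see also {\cite[Theorem 2.3]{Cz}}]\label{th:valette}
Let $X\subset\R^d$ be closed and semi-algebraic with empty interior. There is a semi-algebraic bi-Lipschitz homeomorphism of $\R^d$ that maps $X$ into the union of the graphs of finitely many semi-algebraic Lipschitz functions $\R^{d-1}\to\R$.
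\end{theorem}

\begin{lemma}\label{lem:collapse}
Let finitely many closed semi-algebraic sets $T_l$ cover $\R^d$. Then there are closed sets $\{0\}=D_0\subset D_1\subset\dots\subset D_s=\R^d$, Lipschitz retractions $r_j:D_j\to D_{j-1}$ and indices $l(j)$ such that
\[
t\in T_{l(j)}\quad\mbox{and}\quad r_j(t)\in T_{l(j)}\qquad\mbox{for all }t\in D_j\setminus D_{j-1}.
\]
\end{lemma}
\proof
We use induction on $d$, the case $d=0$ being trivial. The assertion is invariant under semi-algebraic bi-Lipschitz homeomorphisms fixing $0$. By Theorem \ref{th:valette}, followed by a translation, we may assume that the boundaries $\partial T_l$ lie in finitely many semi-algebraic Lipschitz graphs over $\R^{d-1}$. Write $t=(t',t_d)$. Taking the positive parts of these functions and sorting them pointwise gives semi-algebraic Lipschitz functions
\[
0=\ell_0\le\ell_1\le\dots\le\ell_b .
\]
Put $\ell_{b+1}:=+\infty$. None of the open bands $\{\ell_j(t')<t_d<\ell_{j+1}(t')\}$ meets any $\partial T_l$.

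We may assume that each open band is connected or empty. Indeed, for $j<b$ the set $\{\ell_j<\ell_{j+1}\}$ has finitely many components $O_1,O_2,\dots$. Insert, for each $i$, the function that equals $\ell_{j+1}$ on $O_1\cup\dots\cup O_i$ and $\ell_j$ elsewhere. It is Lipschitz, because $\ell_{j+1}-\ell_j$ vanishes on the boundary of each component.

Now each open band, and hence its closure, lies in a single $T_l$. So $t\mapsto(t',\min\{t_d,\ell_j(t')\})$ is a retraction of the required kind from $\{t_d\le\ell_{j+1}\}$ onto $\{t_d\le\ell_j\}$. These retractions lead from $\R^d$ to $\{t_d\le0\}$. The same construction with negative parts leads from there to $\R^{d-1}\times\{0\}$. Apply the induction hypothesis to the intersections of the $T_l$ with this hyperplane.
\QED

\begin{definition}
Let $(X_t,X'_t)$, $t\in\R^d$, be pairs of subsets of $\R^q$, let $(H,H')$ be a further such pair, and let $0\in D\subset\R^d$. A {\em Lipschitz trivialization over $D$ with fiber $(H,H')$} is a bi-Lipschitz germ $(t,z)\mapsto(t,\varphi_t(z))$ of $(D\times\R^q,(0,0))$ onto itself such that
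\[
z\in X_t\iff\varphi_t(z)\in H,\qquad z\in X'_t\iff\varphi_t(z)\in H'.
\]
We use the same term for single sets instead of pairs, and for base points other than $t=0$.
\end{definition}

Note that the Lipschitz conditions are joint conditions in $(t,z)$.

\begin{lemma}[Gluing along a closed cover]\label{lem:glue}
Let finitely many closed semi-algebraic sets $T_l$ cover $\R^d$. If a family has a Lipschitz trivialization with fiber $(H,H')$ over each $T_l$ containing $0$, then it has one over $\R^d$.
\end{lemma}
\proof
We construct one over each $D_j$ of Lemma \ref{lem:collapse}. Over $D_0$ we restrict a given one. Suppose that $\psi$ is one over $D_{j-1}$, and put $r:=r_j$, $T:=T_{l(j)}$. If $0\notin T$, then $D_j$ and $D_{j-1}$ agree near $0$. Otherwise let $\varphi$ be the trivialization over $T$ and define
\[
\theta_t:=\varphi_{r(t)}^{-1}\circ\varphi_t\quad(t\in D_j\setminus D_{j-1}),\qquad\theta_t:=\mathrm{id}\quad(t\in D_{j-1}).
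\]
As $r(0)=0$, this makes sense near $(0,0)$. The mapping $\theta_t$ carries the pair over $t$ to the pair over $r(t)$.

On each of the two pieces, $(t,z)\mapsto\theta_t(z)$ is Lipschitz. For $t\in D_j\setminus D_{j-1}$ and $s\in D_{j-1}$ we have, with $w:=\varphi_t(z)$,
\[
|\theta_t(z)-\theta_s(z)|=|\varphi_{r(t)}^{-1}(w)-\varphi_t^{-1}(w)|\le\kappa|r(t)-t|
\le\kappa\bigl(|r(t)-r(s)|+|s-t|\bigr).
\]
So the mapping is Lipschitz on the union. The same argument applies to $\theta_t^{-1}$. Hence $\psi_{r(t)}\circ\theta_t$ is a Lipschitz trivialization over $D_j$.
\QED

\section{The Triviality Theorem}\label{sec:triv}

Let $K$ be a finite index set. A subset $J\subset K$ marks the equality constraints. Put $Q:=\{\mu\in\R^K\mid\mu_i\ge0\mbox{ for }i\notin J\}$. We call $\alpha,\mu\in\R^K$ {\em complementary} if
\[
\mu\in Q,\qquad\alpha_i=0\ \ (i\in J),\qquad\alpha_i\le0\ \mbox{ and }\ \alpha_i\mu_i=0\ \ (i\notin J).
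\]
A matrix $A\in\R^{N\times K}$ has columns $a_i$, and $A_I$ is the submatrix with columns in $I$. We write $I(\mu):=J\cup\{i\mid\mu_i\ne0\}$.

Fix $\bar A\in\R^{N\times K}$, a vector $e\in\R^N$ and a linear subspace $W\subset\R^N$. Put $\Lambda:=\{\mu\in Q\mid\bar A\mu=e\}$ and assume:
\begin{itemize}
\item[(H1)] $\Lambda\neq\emptyset$, and $\mu=0$ is the only $\mu\in Q$ with $\bar A\mu=0$.
\item[(H2)] $W+\spn\bar A_{I(\mu)}=\R^N$ for all $\mu\in\Lambda$.
\end{itemize}
In the space $E:=\R^K\times W$ we study the sets
\[
S_A:=\{(\alpha,v)\in E\mid A\mu=e+v\mbox{ for some $\mu$ complementary to }\alpha\}.
\]
Such a $\mu$ is called a {\em multiplier} for $(\alpha,v)$. If an index $0\in K\setminus J$ is distinguished, we put $E_0:=\{(\alpha,v)\in E\mid\alpha_0=0\}$ and $S^0_A:=S_A\cap E_0$. We let $S^{00}_A$ be the set of points of $S^0_A$ that have a multiplier with $\mu_0=0$.

\begin{theorem}[Triviality]\label{th:triv}
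Assume (H1) and (H2). The following families have Lipschitz trivializations over $\R^{N\times K}$ at $(\bar A,0)$.
\begin{itemize}
\item[(i)] The sets $S_A\subset E$. The fiber is a linear subspace of co-dimension $N$.
\item[(ii)] The pairs $(S^0_A,S^{00}_A)$ in $E_0$, if $\mu_0>0$ for all $\mu\in\Lambda$. The fiber is $(H,\emptyset)$, where $H$ is a linear subspace of co-dimension $N-1$.
\item[(iii)] The pairs $(S^0_A,S^{00}_A)$ in $E_0$, if $\mu_0=0$ for some $\mu\in\Lambda$. The fiber consists of a closed half of such a subspace and its relative boundary.
\end{itemize}
\end{theorem}

We begin with two standard consequences of (H1). First, $|\mu|\le\kappa|A\mu|$ for $\mu\in Q$ and $A$ near $\bar A$. Hence $\Lambda$ is compact, and
\begin{equation}\label{eq:usc}
\mbox{multipliers for $q\in S_A$ approach $\Lambda$ as }(A,q)\to(\bar A,0).
\end{equation}
Second, call $\mu\in\Lambda$ {\em basic} if $I(\mu)$ is minimal under inclusion. Then $\bar A_{I(\mu)}$ has independent columns. Indeed, by (H1) a dependence would involve an index outside $J$, and adding a suitable multiple of it to $\mu$ would shrink $I(\mu)$.

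Next we select the directions of projection. Let $P$ be the orthogonal projection of $\R^N$ onto $W$. Choose an orthonormal basis of $\R^N$ made up of bases of $W$ and $W^\perp$. Let $\sigma$ be the orthogonal projection of the exterior algebra of $\R^N$ onto the span of those products of basis vectors that contain all basis vectors of $W^\perp$. For a nonzero decomposable multivector $\omega$, representing a subspace $[\omega]$, we have
\begin{equation}\label{eq:sigma}
\sigma\omega\ne0\iff W+[\omega]=\R^N.
\end{equation}
In fact, both sides say that the $W^\perp$-rows of a basis matrix of $[\omega]$ are independent.

For $I\subset K$ put $\omega_I(A):=\bigwedge_{i\in I}a_i$, with $\omega_\emptyset:=1$. For a second matrix $C\in\R^{N\times K}$ we have
\begin{equation}\label{eq:Delta}
\Delta_I(A,C):=\det\begin{pmatrix}0&-C_I^\top\\A_I&P\end{pmatrix}
=\langle\sigma\omega_I(A),\sigma\omega_I(C)\rangle.
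\end{equation}
To see this, replace $P$ by $P_\veps:=P+\veps(\mathrm{Id}-P)$. The determinant becomes $\det P_\veps\cdot\det(C_I^\top P_\veps^{-1}A_I)$. Expand by the Cauchy--Binet formula and let $\veps\to0$.

For $\vartheta>0$ we define the closed semi-algebraic set
\[
T(C,\vartheta):=\{A\mid\Delta_I(A,C)\ge\vartheta\,|\sigma\omega_I(A)|\mbox{ for all }I\subset K\}.
\]
The choice $C=A$ corresponds to solving a quadratic problem. It gives $\Delta_I=|\sigma\omega_I(A)|^2$, which is too small near a change of rank. The next lemma removes the square.

\begin{lemma}\label{lem:cover}
Any set $U\subset\R^{N\times K}$ is covered by finitely many sets $T(C,\vartheta)$ with $C\in U$ and $\vartheta>0$.
\end{lemma}
\proof
Let $\nu_I(A)$ be the unit vector in the direction of $\sigma\omega_I(A)$, or $0$ if the latter vanishes. The tuples $(\nu_I(A))_{I\subset K}$, $A\in U$, form a bounded subset of a Euclidean space. So there are finitely many matrices $C^l\in U$ such that each $A\in U$ satisfies, for some $l$,
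\[
|\nu_I(A)-\nu_I(C^l)|<1\quad\mbox{for all }I.
\]
If $\nu_I(A)\ne0$, this forces $\nu_I(C^l)\ne0$ and $\langle\nu_I(A),\nu_I(C^l)\rangle>\frac12$. By (\ref{eq:Delta}) it suffices to take $2\vartheta$ smaller than all nonzero numbers among the $|\sigma\omega_I(C^l)|$.
\QED

In the next two lemmas, $T=T(C,\vartheta)$ is fixed and contains $\bar A$. The first one uses an averaging of basic solutions by Cramer's rule, which is known from weighted least squares \cite{BT}.

\begin{lemma}\label{lem:linear}
Let $B\subset K$ satisfy $W+\spn\bar A_B=\R^N$, and let $0<\eta\le1$. There is $\kappa$ such that
\[
|\xi|\le\kappa\bigl(|\delta-C^\top\xi|+|A\diag(t)\,\delta+P\xi|\bigr)
\]
for all $A\in T$ in a fixed neighborhood of $\bar A$, all $\delta\in\R^K$, $\xi\in\R^N$, and all $t\in[0,\infty)^K$ with $t_i\ge\eta$ for $i\in B$.
\end{lemma}
\proof
Let $\omega$ be a decomposable unit multivector of any degree. Choose $B'\subset B$ such that the columns of $\bar A_{B'}$ give a basis of $([\omega]+\spn\bar A_B)/[\omega]$. Then $\sigma(\omega\wedge\omega_{B'}(\bar A))\neq0$ by (\ref{eq:sigma}). These $\omega$ form a compact set. Therefore $\max_{B'\subset B}|\sigma(\omega\wedge\omega_{B'}(A))|$ has a positive lower bound, valid for all such $\omega$ and all $A$ near $\bar A$. It follows that
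\[
|\omega_I(A)|\le\kappa\max_{I\subset I'\subset I\cup B}|\sigma\omega_{I'}(A)|\qquad\mbox{for all }I\subset K.
\]
Put $t^I:=\prod_{i\in I}t_i$. For $I\subset I'\subset I\cup B$ we have $t^I\le\eta^{-|B|}t^{I'}$. As $A\in T$, we obtain
\begin{equation}\label{eq:sum}
1\le\sum_It^I|\omega_I(A)|\le\kappa\sum_It^I\Delta_I(A,C).
\end{equation}

Now consider
\[
G:=\begin{pmatrix}\mathrm{Id}&-C^\top\\A\diag(t)&P\end{pmatrix},\qquad b:=G\binom\delta\xi .
\]
For $i\in K$ the $i$th column of $G$ is $\binom{e_i}0+t_i\binom0{a_i}$, where $e_i$ is a unit coordinate vector. Let $G_I$ arise from $G$ by replacing this column with $\binom0{a_i}$ for $i\in I$ and with $\binom{e_i}0$ for $i\in K\setminus I$. Then $\det G_I=\Delta_I(A,C)$, so multilinearity gives $\det G=\sum_It^I\Delta_I(A,C)$.

Likewise, Cramer's rule gives $\xi_j\det G=\sum_It^I\det G_{I,j}$, where $G_{I,j}$ is $G_I$ with the column of $\xi_j$ replaced by $b$. By Hadamard's inequality, applied with the columns in $I$ taken as one block, $|\det G_{I,j}|\le\kappa|\omega_I(A)|\,|b|$. Now (\ref{eq:sum}) yields $\det G>0$ and $|\xi_j|\le\kappa|b|$.
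\QED

Define the linear mapping $\gamma:\R^N\to E$ by $\gamma(\xi):=(C^\top\xi,-P\xi)$. We show that, over $T$, the sets $S_A$ form a Lipschitz graph in the direction of its image.

\begin{lemma}\label{lem:graph}
There is $\veps>0$ such that, for all $(A,q)\in T\times E$ near $(\bar A,0)$, exactly one $\xi=\xi(A,q)$ with $|\xi|\le\veps$ satisfies $q+\gamma(\xi)\in S_A$. The mapping $(A,q)\mapsto\xi(A,q)$ is Lipschitz, and $\xi(\bar A,0)=0$.
\end{lemma}
\proof
Since $\Lambda$ is compact, it has a bounded open neighborhood $\Lambda'\subset\R^K$, and there is $\eta\in(0,1]$, with the following property. For each $\mu\in\Lambda'$ the set $B(\mu):=J\cup\{i\mid\mu_i\ge\eta\}$ contains $I(\bar\mu)$ for some $\bar\mu\in\Lambda$. By (H2), Lemma \ref{lem:linear} applies to each of the finitely many sets $B(\mu)$.

For $q=(\alpha,v)$, the relation $q+\gamma(\xi)\in S_A$ means that, for some $\mu$,
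\begin{equation}\label{eq:system}
\beta:=\alpha+C^\top\xi\ \mbox{ and }\ \mu\ \mbox{ are complementary},\qquad A\mu+P\xi=e+v.
\end{equation}
By (\ref{eq:usc}) we can choose $\veps$ such that (\ref{eq:system}), together with $|A-\bar A|,|q|,|\xi|\le\veps$, implies $\mu\in\Lambda'$ and $|\beta|\le1$. We also take $\veps$ small enough for Lemma \ref{lem:linear} to hold on $|A-\bar A|\le\veps$.

\smallskip\noindent
\underline{Uniqueness and Lipschitz estimate.}
Take two solutions of (\ref{eq:system}) within these bounds, the second one marked by primes, with $A,A'\in T$. Complementarity gives $(\beta_i-\beta_i')(\mu_i-\mu_i')\ge0$ for all $i$. For $0<\tau\le1$ put
\[
(t_i,\delta_i):=\begin{cases}
\Bigl(\dfrac{\mu_i-\mu_i'}{\beta_i-\beta_i'},\ \beta_i-\beta_i'\Bigr)&\mbox{if }\beta_i\ne\beta_i',\\[3mm]
\bigl(1/\tau,\ \tau(\mu_i-\mu_i')\bigr)&\mbox{if }\beta_i=\beta_i'.
\end{cases}
\]
Then $t\ge0$ and $\diag(t)\delta=\mu-\mu'$.

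We claim that $t_i\ge\eta$ for $i\in B(\mu)$. This is clear if $\beta_i=\beta_i'$. Otherwise $i\notin J$ and $\mu_i\ge\eta$. Then $\beta_i=0$, so $\beta_i'<0$ and $\mu_i'=0$. Thus $t_i=\mu_i/|\beta_i'|\ge\eta$.

Subtracting the two systems gives
\begin{align*}
\delta-C^\top(\xi-\xi')&=\alpha-\alpha'+O(\tau),\\
A\diag(t)\delta+P(\xi-\xi')&=v-v'+(A'-A)\mu'.
\end{align*}
We apply Lemma \ref{lem:linear} and let $\tau\to0$. As $\Lambda'$ is bounded, the result is
\[
|\xi-\xi'|\le\kappa\,(|q-q'|+|A-A'|).
\]
For $(A,q)=(\bar A,0)$, the unique solution is $\xi=0$, because $\Lambda\ne\emptyset$.

\smallskip\noindent
\underline{Existence.}
We use a degree argument in the manner of Kojima \cite{Ko}. Let $u^+$ be the nearest point to $u\in\R^K$ in $Q$. Then $u-u^+$ and $u^+$ are complementary. Put
\[
\Xi_A(u,\xi):=(u-u^+-C^\top\xi,\ Au^++P\xi),\qquad O:=\Lambda'\times\{|\xi|<\veps\}.
\]
A solution of $\Xi_A=(\alpha,e+v)$ in $O$ solves (\ref{eq:system}) with $\mu=u^+$. By uniqueness, the solutions of $\Xi_{\bar A}=(0,e)$ in $\overline O$ form the set $\Lambda\times\{0\}\subset O$. So the Brouwer degree $\deg(\Xi_{\bar A},O,(0,e))$ is defined. It is stable under small changes of $(A,\alpha,v)$, and it suffices to show that it is positive.

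For $J\subset I\subset K$, the mapping $\Xi_{\bar A}$ is linear on the cone where $u_i\ge0$ for $i\in I\setminus J$ and $u_i\le0$ for $i\notin I$. Its determinant there is $\Delta_I(\bar A,C)\ge0$. Take a basic $\mu\in\Lambda$. The cone of $I=I(\mu)$ contains $(\mu,0)$, and its determinant is positive by (H2), (\ref{eq:sigma}) and $\bar A\in T$. Hence $\Xi_{\bar A}(O)$ contains open sets arbitrarily close to $(0,e)$. In such a set choose a value outside the images of the boundaries of all cones, and outside the images of the cones with determinant zero. This is possible because those images have measure zero. The value has a preimage in $O$, and every preimage contributes $+1$ to the degree.
\QED

\noindent{\em Proof of Theorem \ref{th:triv}.}
By (H1), no column vanishes on a small open ball $U$ around $\bar A$. The sets provided by Lemma \ref{lem:cover}, together with the complement of $U$, form a finite closed semi-algebraic cover of $\R^{N\times K}$. By Lemma \ref{lem:glue} it suffices to find a trivialization over each $T=T(C,\vartheta)$ with $\bar A\in T$ and $C\in U$. All statements below are meant for $(A,q)\in T\times E$ near $(\bar A,0)$.

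The uniqueness in Lemma \ref{lem:graph} shows that
\begin{equation}\label{eq:equiv}
\xi(A,q+\gamma(\zeta))=\xi(A,q)-\zeta\qquad\mbox{for small }\zeta.
\end{equation}
In particular $\gamma$ is injective. Moreover, $q\in S_A$ if and only if $\xi(A,q)=0$.

\smallskip
{\em ad (i).} Write $E=Y\oplus\gamma(\R^N)$. For $q=w+\gamma(\zeta)$ with $w\in Y$, put
\[
\varphi_A(q):=(w,\xi(A,q))=(w,\ \xi(A,w)-\zeta).
\]
The inverse is $(w,\xi)\mapsto w+\gamma(\xi(A,w)-\xi)$. Both mappings are Lipschitz, jointly with $A$, and $S_A$ corresponds to $Y\times\{0\}$.

\smallskip
For the other two parts let $c_0\ne0$ be the column of $C$ with index $0$, and let $\pi$ be the orthogonal projection of $\R^N$ onto $c_0^\perp$. Then $\gamma(c_0^\perp)\subset E_0$. For $q\in E_0$ the number $\beta_0$ in (\ref{eq:system}) equals $c_0^\top\xi(A,q)$. Therefore, for $q\in E_0$,
\begin{equation}\label{eq:S0}
q\in S^0_A\iff\pi\xi(A,q)=0\ \mbox{ and }\ \beta_0=0.
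\end{equation}

{\em ad (ii).} By (\ref{eq:usc}), all multipliers that occur have $\mu_0>0$. So $S_A^{00}$ is locally empty, and $\beta_0=0$ always holds. Write $E_0=Y\oplus\gamma(c_0^\perp)$ and argue as in (i) with $\varphi_A(q):=(w,\pi\xi(A,q))$.

\smallskip
{\em ad (iii).} We locate the boundary by deleting the distinguished index, a device taken from \cite[Section 5]{G}. The system with index set $K\setminus\{0\}$ satisfies (H1) and (H2). The inequalities defining $T$ include those needed for that system. So Lemma \ref{lem:graph} gives a Lipschitz solution $\tilde\xi(A,q)$ of the reduced system, independent of $a_0$ and $\alpha_0$. For $q=(\alpha,v)\in E$ put
\[
\rho(A,q):=\alpha_0+c_0^\top\tilde\xi(A,q).
\]
Uniqueness in the two systems has the following consequences.
\begin{itemize}
\item[(a)] If $\rho\le0$, then $\tilde\xi$ solves (\ref{eq:system}) with $\mu_0=0$. Hence $\xi=\tilde\xi$ and $\beta_0=\rho$.
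\item[(b)] If $\xi$ solves (\ref{eq:system}) with $\mu_0=0$, then it solves the reduced system. Hence again $\xi=\tilde\xi$ and $\beta_0=\rho$.
\end{itemize}
Since $\beta_0<0$ forces $\mu_0=0$, we conclude that $\beta_0=\min\{\rho,0\}$. Together with (\ref{eq:S0}), (a) and (b), this gives, within $E_0$,
\begin{equation}\label{eq:half}
S^0_A=\{\rho\ge0,\ \pi\xi=0\},\qquad S^{00}_A=\{\rho=0,\ \pi\xi=0\}.
\end{equation}

It remains to make $\rho$ and $\pi\xi$ part of a coordinate system. By (\ref{eq:equiv}) for the reduced system, $\rho(A,q+\gamma(\zeta))=\rho(A,q)$. The vector $q_0:=(e_0,0)-\gamma(c_0/|c_0|^2)$ lies in $E_0$ and satisfies $\rho(A,q+sq_0)=\rho(A,q)+s$. In particular $q_0\notin\gamma(\R^N)$, so we may write $E_0=Y\oplus\R q_0\oplus\gamma(c_0^\perp)$. For $q=w+sq_0+\gamma(\zeta)$ put
\[
\varphi_A(q):=\bigl(w,\ \rho(A,q),\ \pi\xi(A,q)\bigr)=\bigl(w,\ s+\rho(A,w),\ \pi\xi(A,w+sq_0)-\zeta\bigr).
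\]
From the right-hand side one recovers $w$, then $s$, then $\zeta$, by Lipschitz formulas. So $(A,q)\mapsto(A,\varphi_A(q))$ is a bi-Lipschitz germ onto $T\times Y\times\R\times c_0^\perp$. By (\ref{eq:half}) it has the stated fiber.
\QED

\section{Proof of Theorems \ref{th:main} and \ref{th:canon}}\label{sec:proof}

As in \cite[Section 3]{G}, we write the sets under study as inverse images of characteristic sets under a reduced jet extension. We then show that a stratum has a transversal slice which is a family of the kind treated in Theorem \ref{th:triv}. The subspace $W$ was included there for this purpose. It lets the slice fit into $n+p$ dimensions, however small $p$ is.

\medskip
\noindent{\em Proof of Theorem \ref{th:main}.}
Put $g_0:=f$, $g_{m+j}:=h_j$ and $J:=\{m+1,\dots,m+k\}$. The reduced jet extension is
\[
F_0:=\bigl((D_x^\top g_i)_{i=0\dots m+k},\ (g_i)_{i=1\dots m+k}\bigr):\R^{n+p}\to\mathcal J:=(\R^n)^{m+k+1}\times\R^{m+k}.
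\]
We write points of $\mathcal J$ as $z=((a_i),(\alpha_i))$ and set $\alpha_0:=0$. In $\R^N$, $N:=n+1$, define
\[
\hat a_i:=\binom{a_i}1\ \ (i\notin J),\qquad\hat a_i:=\binom{a_i}0\ \ (i\in J),\qquad e:=\binom01.
\]
Let $\chi\FJ$ be the set of all $z$ such that $\sum_i\mu_i\hat a_i=e$ for some $\mu$ complementary to $\alpha$. Let $\chi\MF$ be the subset where this is possible with $\mu_0=0$. On the open set where the $D_xh_j$ are independent, normalizing the multipliers in (\ref{eq:FJ}) gives
\begin{equation}\label{eq:preimage}
\SP\cup\MF=F_0^{-1}(\chi\FJ),\qquad\MF=F_0^{-1}(\chi\MF).
\end{equation}

We apply Corollary \ref{cor:strat} to $\chi\FJ$, $\chi\MF$, the hyperplanes $\{\alpha_i=0\}$, and the sets
\[
\Sigma_I:=\{z\mid e\in\spn(\hat a_i,\ i\in I)\},\qquad I\subset\{0,\dots,m+k\}.
\]
All of them are semi-algebraic by the Tarski--Seidenberg principle. Let $\mathcal Z$ be the resulting stratification, and let $\mathcal C$ be the class of data for which $F_0$ is transversal to all its strata. By the Jet Transversality Theorem for closed Whitney regularly stratified sets \cite{JJT}, $\mathcal C$ is $C^\infty$-dense and $C^2$-open.

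Take data in $\mathcal C$ and a point $(\bar x,\bar y)$ as in the theorem. Let $Z$ be the stratum containing $\bar z:=F_0(\bar x,\bar y)$. Put $K:=\{i\mid\bar\alpha_i=0\}$, which contains $0$ and $J$. For $z\in\mathcal J$ let $A(z)$ be the matrix with columns $\hat a_i$, $i\in K$, and put $\bar A:=A(\bar z)$.

Condition (H1) holds. Indeed, $\Lambda\ne\emptyset$ because $\bar z\in\chi\FJ$. If $\mu\in Q$ and $\bar A\mu=0$, the last row gives $\mu_i=0$ for $i\notin J$, and then $\mu=0$ by the hypothesis on $h$. Now define
\[
L:=\bigcap_{\mu\in\Lambda}\spn\bar A_{I(\mu)},\qquad W:=L^\perp.
\]
Then (H2) holds as well. Since $e\in L$, we have $W\subset\R^n\times\{0\}$, and we regard elements of $W$ also as vectors in $\R^n$. Note that $L$ is already the intersection over the basic $\mu$.

Define an injective linear mapping $\iota:E_0\to\mathcal J$ as follows. The point $\iota(\alpha,v)$ has the entries $\alpha_i$ for $i\in K\setminus\{0\}$ and $a_i=-v$ for $i\in K\setminus J$, and its other entries vanish. The subspace $\mathcal J_K:=\{z\mid\alpha_i=0,\ i\in K\}$ contains $Z$ and $\iota(\{0\}\times W)$. We claim that
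\begin{equation}\label{eq:normal}
\iota(\{0\}\times W)\cap T_{\bar z}Z=\{0\}.
\end{equation}

To prove this, let $z(s)$ be a smooth curve in $Z$ with $z(0)=\bar z$ and $\dot z(0)=\iota(0,v)$. Let $\mu\in\Lambda$ be basic and $I:=I(\mu)$. We have $Z\subset\Sigma_I$, and $\bar A_I$ has independent columns. So for small $s$ there is a unique $\mu_I(s)$ with $A(z(s))_I\,\mu_I(s)=e$, and it is smooth in $s$. Differentiating and using $\sum_{i\in I\setminus J}\mu_i=1$, we find $v=\bar A_I\,\dot\mu_I(0)$. This holds for every basic $\mu$, hence $v\in L\cap W=\{0\}$. This proves (\ref{eq:normal}).

Let $V$ be a linear complement of $T_{\bar z}Z\oplus\iota(\{0\}\times W)$ in $\mathcal J_K$. Then
\[
\mathcal J=T_{\bar z}Z\oplus V\oplus\iota(E_0).
\]
Transversality of $F_0$ implies that $Z$ has co-dimension at most $n+p$. Thus $d:=n+p-\dim E_0\ge\dim V$. Choose a linear surjection $\Pi:\R^d\to V$ and put
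\[
F_1:\R^d\times E_0\to\mathcal J,\qquad F_1(t,q):=\bar z+\Pi t+\iota(q).
\]
This mapping is defined on a space of dimension $n+p$ and is transversal to $Z$ at $0$. By Lemma \ref{lem:pull}, a bi-Lipschitz germ takes the two sets (\ref{eq:preimage}) to $F_1^{-1}(\chi\FJ)$ and $F_1^{-1}(\chi\MF)$.

We now identify the latter sets. Put $A_t:=A(\bar z+\Pi t)$. For small $t$ and $q=(\alpha,v)$, the entries $\alpha_i$, $i\notin K$, of $F_1(t,q)$ are negative, so their multipliers vanish. The equation defining $\chi\FJ$ becomes
\[
A_t\mu-\Bigl(\sum_{i\in K\setminus J}\mu_i\Bigr)v=e.
\]
This is equivalent to $A_t\mu=e+v$, since the last row of either equation says that the sum equals $1$. Consequently,
\[
F_1(t,q)\in\chi\FJ\iff q\in S^0_{A_t},\qquad F_1(t,q)\in\chi\MF\iff q\in S^{00}_{A_t}.
\]

MFCQ holds at $(\bar x,\bar y)$ exactly when $\mu_0>0$ on $\Lambda$. Accordingly, let $\varphi$ be the trivialization from part (ii) or (iii) of Theorem \ref{th:triv}. As $A_t$ is affine in $t$, the mapping $(t,q)\mapsto(t,\varphi_{A_t}(q))$ is a bi-Lipschitz germ. Composing the two germs, we obtain Lipschitz coordinates at $(\bar x,\bar y)$.

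If MFCQ holds, $\MF$ is locally empty and $\SP$ becomes a subspace of co-dimension $N-1=n$. Otherwise $\SP\cup\MF$ becomes a closed half of such a subspace, with relative boundary $\MF$. The open half lies in $\SP$, so the closed half is $\overline{\SP}$.
\QED

\noindent{\em Proof of Theorem \ref{th:canon}.}
Let $(\bar x,\bar y,\bar b,\bar c)\in\Sigma$ satisfy MFCQ. Keep the notation $g_{m+j}=h_j$ and $J$. Let $K\subset\{1,\dots,m+k\}$ be the set of constraints active at this point, and let $A(x,y)$ have the columns $D_x^\top g_i(x,y)$, $i\in K$. Take
\[
N:=n,\qquad W:=\R^n,\qquad\bar A:=A(\bar x,\bar y),\qquad e:=\bar c-D_x^\top f(\bar x,\bar y).
\]
Then (H1) expresses stationarity and MFCQ, and (H2) is trivial. We replace the coordinates $b_i$, $i\in K$, and $c$ by
\[
\alpha_i:=g_i(x,y)-b_i,\qquad v:=c-D_x^\top f(x,y)-e.
\]
This is a locally bi-Lipschitz change of coordinates, after which $\Sigma$ is locally given by $(\alpha,v)\in S_{A(x,y)}$. Now replace $(\alpha,v)$ by $\varphi_{A(x,y)}(\alpha,v)$, with $\varphi$ from Theorem \ref{th:triv}(i).
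\QED

\section{Final Remarks}\label{sec:final}

Both examples below have $n=p=2$, no equality constraints, and the objective function
\[
f(x,y):=x_1^2+(x_2+1)^2.
\]
Their constraints are affine in $x$ and strictly decreasing in $x_2$. So they are special quadratic problems in the sense of \cite{G}, and MFCQ holds everywhere. In both, $\SP$ is the graph of the continuous solution mapping $y\mapsto x(y)$.

\begin{example}[Genericity is needed]\label{ex:ridge}\rm
Take the constraints
\[
x_2\ge y_2,\qquad x_2\ge-y_2,\qquad x_2\ge y_1x_1+y_1^2.
\]
The optimality conditions give $x(t,\pm t^2)=(0,t^2)$ and $x(s,0)=(-s,0)$. The two points $(0,t^2,t,\pm t^2)\in\SP$ have distance $2t^2$. A path joining them in $\SP$ must meet $\{y_2=0\}$, so it contains a point $(-s,0,s,0)$. The distance of this point from either end is at least
\[
\sqrt{s^2+(s-t)^2}\ge|t|/\sqrt2.
\]
A bi-Lipschitz chart would provide a path of length $O(t^2)$. Hence no neighborhood of the origin in the topological manifold $\SP$ is bi-Lipschitz equivalent to an open subset of $\R^2$.
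\end{example}

Rockafellar \cite{Ro} uses the term Lipschitzian manifold in a narrower sense, for sets that are locally graphs of Lipschitz mappings in suitable $C^1$ coordinates. Theorem \ref{th:main} does not hold in that sense. The following example is of the type introduced by Robinson \cite{Rob}.

\begin{example}[No Lipschitz graph]\label{ex:graph}\rm
Take $g_1:=-x_2$ and $g_2:=y_1x_1+y_2-x_2$, and put $s_i:=\det(D_x^\top f,D_x^\top g_i)$. Then $s_1=-2x_1$ and $s_2=-2x_1-2(x_2+1)y_1$. So $(g_1,g_2,s_1,s_2)$ are smooth coordinates at the origin. Near the origin, $-D_xf$, $D_xg_1$ and $D_xg_2$ point in almost the same direction. In these coordinates $\SP$ is therefore the cone
\[
\{g_1=s_1=0,\ g_2\le0\}\ \cup\ \{g_2=s_2=0,\ g_1\le0\}\ \cup\ \{g_1=g_2=0,\ s_1s_2\le0\}.
\]
The same description holds, at a nearby point, for all data that are sufficiently $C^2$-close. In particular it holds for some data in any dense class.

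Suppose that a $C^1$ mapping $\R^4\to\R^2$ is bi-Lipschitz from a neighborhood of the vertex in this cone onto its image. By rescaling, its differential at the vertex is injective on the cone. The third piece consists of two opposite quadrants of the $(s_1,s_2)$-plane, so we may assume that the differential is the identity on that plane. The first piece is a half-plane bounded by the $s_2$-axis. It is thus mapped onto $\{s_1\ge0\}$ or $\{s_1\le0\}$. Either image contains one of the two quadrants, contradicting injectivity. So $\SP$ is not a Lipschitz graph in any $C^1$ coordinates.
\end{example}

\begin{remark}\rm
The independence of the equality gradients cannot be dropped from Theorem \ref{th:main}. Without it, $\overline{\SP}$ need not even be a topological manifold with boundary, as the example in \cite[Section 6]{G} shows.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BT} A.~Ben-Tal, M.~Teboulle, A geometric property of the least squares solution of linear equations, {\em Linear Algebra Appl.} 139 (1990), 165--170.

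\bibitem{Cz} M.~Czapla, Definable triangulations with regularity conditions, arXiv:0904.1308.

\bibitem{GK} H.~Gfrerer, D.~Klatte, Lipschitz and H\"older stability of optimization problems and generalized equations, arXiv:1611.08227.

\bibitem{G95} H.~G\"unzel, On the topology of the Karush--Kuhn--Tucker set under Mangasarian--Fromovitz constraint qualification, {\em SIAM J. Control Optim.} 33 (1995), 1847--1856.

\bibitem{G96} H.~G\"unzel, The crease structure of the Karush--Kuhn--Tucker set in parametric optimization, {\em Math. Oper. Res.} 21 (1996), 783--792.

\bibitem{G} H.~G\"unzel, Stationary point sets: convex quadratic optimization is universal in nonlinear optimization, arXiv:1210.6817.

\bibitem{HSS} R.~Hirabayashi, M.~Shida, S.~Shindoh, Manifold structure of the Karush--Kuhn--Tucker stationary solution set with two parameters, {\em SIAM J. Optim.} 3 (1993), 564--581.

\bibitem{JJT} H.Th.~Jongen, P.~Jonker, F.~Twilt, {\em Nonlinear Optimization in Finite Dimensions}, Kluwer, 2000.

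\bibitem{Ko} M.~Kojima, Strongly stable stationary solutions in nonlinear programs, in: {\em Analysis and Computation of Fixed Points}, Academic Press, 1980, 93--138.

\bibitem{KH} M.~Kojima, R.~Hirabayashi, Continuous deformation of nonlinear programs, {\em Math. Programming Study} 21 (1984), 150--198.

\bibitem{Mo} T.~Mostowski, Lipschitz equisingularity, {\em Dissertationes Math.} 243 (1985).

\bibitem{P88} A.~Parusi\'nski, Lipschitz properties of semi-analytic sets, {\em Ann. Inst. Fourier} 38 (1988), 189--213.

\bibitem{P94} A.~Parusi\'nski, Lipschitz stratification of subanalytic sets, {\em Ann. Sci. \'Ecole Norm. Sup.} 27 (1994), 661--696.

\bibitem{RD} D.~Ralph, S.~Dempe, Directional derivatives of the solution of a parametric nonlinear program, {\em Math. Programming} 70 (1995), 159--172.

\bibitem{Rob} S.M.~Robinson, Generalized equations and their solutions, Part II: applications to nonlinear programming, {\em Math. Programming Study} 19 (1982), 200--221.

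\bibitem{Ro} R.T.~Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 2 (1985), 167--184.

\bibitem{V} G.~Valette, Lipschitz triangulations, {\em Illinois J. Math.} 49 (2005), 953--979.

\end{thebibliography}

\end{document}
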